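# Minimax Generalization Bounds for Continuous Treatments under Smooth Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound behind ADMIT assumes that the covariate distribution is Lipschitz in the dose in an integral probability metric (IPM). Its IPM term does not vanish as the sample grows. We show that, with overlap, the same assumption removes selection bias for every learnable convex hypothesis class, even if the outcome regression changes arbitrarily between doses. If the fat-shattering dimension is of order $\varepsilon^{-\gamma}$, the minimax squared error for the individual response to a dose policy is $n^{-2/(2+\max\{\gamma,2\})}$ up to logarithms. For the Gaussian kernel in high dimension, we also determine the minimax exponent for the average dose-response function.

## A Related Work

### A.1 Causal inference for continuous treatments

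Shalit et al. [1] control the counterfactual loss of a binary treatment by the factual loss and an IPM. Wang et al. [2] and Bellot et al. [3] obtain bounds of this type for continuous treatments. These bounds measure selection bias, but do not determine how much of it can be removed.

Convergence rates for the average dose-response function (ADRF) have been derived from other assumptions. Doubly robust and higher-order estimators [4, 5] need estimates of the generalized propensity score (GPS) and of the outcome regression. Kim and Wang [6] avoid the GPS when the outcome regression lies in a reproducing kernel Hilbert space (RKHS) jointly in dose and covariates. Sengupta and Imai [7] balance a finite basis within dose bins, using continuity of the outcome in the dose. Hirshberg and Wager [8] and Gu et al. [9] balance general function classes, with bounds that depend on the complexity of the whole outcome model.

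In our setting the outcome regression is only measurable in the dose. It cannot be estimated consistently, and the class of joint regression functions has infinite complexity.

### A.2 Connection with domain adaptation

For the squared loss, the IPM generated by the losses between hypotheses is the discrepancy of Mansour et al. [10]. Mohri and Muñoz Medina [11] use a discrepancy between joint distributions of features and labels to track a drifting predictor. Here each dose is a domain that contributes at most one unit. Only the covariates drift slowly, while the labeling functions of neighboring domains may be unrelated. Tracking is then impossible, but we show that averages of the labeling functions remain learnable.

### A.3 Theoretical connection between this work and ADMIT

Let $p_t$ be the covariate distribution at dose $t$. The bound for ADMIT [2] contains the term $\max_s \mathrm{IPM}_{\mathcal G}(p_s,p_t^w)$. By the triangle inequality, this term is at least half the diameter of the curve $(p_s)$, whatever the weights $w$ and the sample size.

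We keep the smooth shift assumption of [2], quantify overlap, and prove three results.

1. **Vanishing bounds for arbitrary classes** (Theorems 1 and 2). Up to logarithms, the IPM term can be replaced by $\min_N\{\mathfrak R_N^2+1/N+(1+\alpha)N/n\}$. Here $\mathfrak R_N$ is the Rademacher complexity at a single dose and $\alpha$ is the speed of the shift.
2. **The price of selection bias** (Theorem 3). Uniformly consistent estimation is possible exactly when the fat-shattering dimension is finite at every scale. For individual responses, classes with $\gamma\ge2$ attain the rate of a randomized trial. Every smaller nontrivial class has rate $n^{-1/2}$, even with one binary covariate. Both rates hold up to logarithms.
3. **The rate for the kernel that ADMIT uses** (Theorem 4). With the Gaussian kernel in high dimension, an $s$-smooth ADRF has minimax squared error $n^{-\min\{2s/(2s+1),\,1/2\}+o(1)}$. The exponent $1/2$ cannot be improved even if the ADRF is known to be linear.

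Several techniques come from earlier work. Correcting a residual with successive fresh batches is the idea of the golfing scheme of Gross [12], which we adapt to convex function classes. Theorem 1 uses minimum distance selection in the manner of Yatracos [13]. Lemma 4 uses moment matching as in [14, 15]. The tree calculation in Theorem 4 is inspired by nonreconstruction arguments for block models [16].

## B Proofs

We observe $n$ i.i.d. copies of $(X,T,Y)$ with $T\in[0,1]$. Let $P$ be the law of $X$, $p(t)$ the density of $T$, and $p_t$ the law of $X$ given $T=t$. All three are unknown. We write $Qf=\int f\,dQ$ and $\|f\|_Q^2=Qf^2$.

Let $\mathcal H$ be a convex class of functions $\mathcal X\to[-1,1]$ with $\mathcal H=-\mathcal H$, whose restriction to every finite set is closed. The usual measurability conditions are assumed. Define

$$\mathcal G=\{fg:f,g\in\mathcal H\},\qquad \mathrm{IPM}_{\mathcal G}(Q,Q')=\sup_{l\in\mathcal G}|Ql-Q'l|.$$

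Fix $\kappa\in(0,1/4]$ and $\alpha>0$.

**Assumption 1.** *The potential outcomes satisfy $|Y^t|\le1$, $Y=Y^T$, and $\{Y^t\}_t\perp T\mid X$.*

**Assumption 2.** *For all $t$, we have $p_t\ge\kappa P$ and $\kappa\le p(t)\le1/\kappa$.*

**Assumption 3.** *For all $t_1,t_2$, we have $\mathrm{IPM}_{\mathcal G}(p_{t_1},p_{t_2})\le\alpha|t_1-t_2|$.*

Wang et al. impose this inequality for a class containing every $(f-g)^2$ with $f,g\in\mathcal H$. Their condition implies ours, since $4fg=(f+g)^2-(f-g)^2$.

Let $\mu_t(x)=\mathbb E[Y^t\mid X=x]$. The ADRF is $\theta(t)=P\mu_t$, and $\mathrm{EMSE}(\theta,\hat\theta)=\int(\hat\theta-\theta)^2p\,dt$. For a given $b:[0,1]\to[-1,1]$, the individual-level target is

$$\bar\mu_b(x)=\int b(t)\mu_t(x)p(t)\,dt .$$

Up to normalization, this covers the response to a dose window and the contrast between two dose policies.

It also determines the marginal loss $\epsilon(f_t)=\mathbb E(Y^t-f_t(X))^2$ studied in [2]. If $f_t=\sum_jb_j(t)h_j$ is a varying coefficient hypothesis with $b_j$ orthonormal in $L_2(p)$, then $\mathbb E_T\,\epsilon(f_T)$ equals a constant plus $\sum_j\|h_j-\bar\mu_{b_j}\|_P^2$.

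Complexity is measured by

$$\mathfrak R_N=\sup_{x_1,\dots,x_N}\mathbb E\sup_{g\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_ig(x_i),$$

where the $\sigma_i$ are independent uniform signs. This quantity is nonincreasing in $N$. By convexity and symmetry, the fat-shattering dimension $\mathrm{fat}(\varepsilon)$ is the largest $K$ for which the restriction of $\mathcal H$ to some $K$ points contains $[-\varepsilon,\varepsilon]^K$. In particular, $\mathrm{fat}(\varepsilon)<N$ whenever $\varepsilon>\mathfrak R_N$.

We use two published inequalities.

- *Mendelson and Vershynin* [17]. For any probability measure $Q$ and $0<r<1$, an $r$-separated subset of $\mathcal H$ in $L_2(Q)$ has at most $(2/r)^{C\,\mathrm{fat}(cr)}$ elements, where $c,C$ are absolute constants.
- *Freedman* [18]. A martingale $S$ starting at zero, with increments bounded by $h$ and predictable variation $V$, satisfies $\Pr(|S|\ge x,\,V\le v)\le2\exp\{-x^2/(2v+2hx/3)\}$.

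In Sections B.1 and B.2, the constants $c,C$ depend only on $\kappa$, and on the smoothness $s$ where it appears.

### B.1 Balancing weights that transfer between doses

Weights fitted on a dose window must also work at each single dose in it. Assumption 3 provides this transfer if the weight function is a moderate multiple of a member of $\mathcal H$. We construct such weights.

For $5\le N\le n$ and a sufficiently large absolute constant $C_0$, set

$$\Delta_N=C_0\min\Big\{\big(\mathfrak R_N^2+\tfrac1N\big)\log^3n,\ \ \mathfrak R_N+\sqrt{\tfrac{\log n}{N}}\Big\},$$

$$r_n^2=\min_{5\le N\le n}\Big\{3\Delta_N+\frac{(1+\alpha)N\log^2n}{n}\Big\}.\tag{1}$$

**Lemma 1.** *Let $\hat Q$ be the empirical measure of between $N$ and $n$ i.i.d. draws from $Q$. With probability at least $1-n^{-3}$, all $g\in\mathcal H$ satisfy*

$$\hat Qg^2\le2Qg^2+\Delta_N,\qquad Qg^2\le2\hat Qg^2+\Delta_N.\tag{2}$$

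*Proof.* With the first entry of the minimum, this is Theorem 14 combined with Lemma 8 of Rakhlin et al. [19]. We apply them to $(\mathcal H+1)/2$, whose squared differences are the functions $g^2$. With the second entry, it follows from symmetrization, contraction and McDiarmid's inequality. □

The next lemma is deterministic.

**Lemma 2.** *Let $r,B>0$ and $q=127/128$, and suppose $q^M\le r^2$. Let $Q_0,\dots,Q_M$ be probability measures and $D_0$ a signed measure, all finitely supported. Assume that, for all $g\in\mathcal H$ and all $j,k$,*

$$Q_kg^2\le4Q_jg^2+r^2,\qquad (D_0g)^2\le B^2(Q_0g^2+r^2).\tag{3}$$

*Put $\lambda_k=q^kB/r$, and for $k=1,\dots,M$ define*

$$g_k\in\arg\max_{g\in\mathcal H}\{D_{k-1}g-\lambda_{k-1}Q_0g^2\},\qquad w_k=\tfrac14\lambda_{k-1}g_k,\qquad D_k=D_{k-1}-w_kQ_k.\tag{4}$$

*Then $\sup_{g\in\mathcal H}|D_Mg|\le130Br$ and $\sum_k\|w_k\|_{Q_0}\le257B$.*

*Proof.* Let $\Phi_k=\max_{g\in\mathcal H}\{D_kg-\lambda_kQ_0g^2\}\ge0$. Since $\sqrt{v+r^2}\le r+v/(2r)$ for $v\ge0$, condition (3) gives $\Phi_0\le Br$.

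Fix $k$ and $g\in\mathcal H$, and write $\lambda=\lambda_{k-1}$ and $h=g-g_k$. First-order optimality over the convex set $\mathcal H$ gives

$$D_{k-1}g-\lambda Q_0g^2\le\Phi_{k-1}-\lambda Q_0h^2 .$$

Therefore,

$$D_kg-\lambda_kQ_0g^2\le\Phi_{k-1}+\lambda\Big[-Q_0h^2+\tfrac1{128}Q_0g^2-\tfrac14Q_k(g_kg)\Big].$$

Pointwise, $g^2\le2g_k^2+2h^2$ and $g_kg\ge(g_k^2-h^2)/2$. As $h/2\in\mathcal H$, condition (3) gives $Q_kh^2\le4Q_0h^2+4r^2$ and $Q_kg_k^2\ge(Q_0g_k^2-r^2)/4$. After substitution the coefficient of $Q_0h^2$ is negative, so

$$\Phi_k\le\Phi_{k-1}-\tfrac1{64}\lambda_{k-1}Q_0g_k^2+\lambda_{k-1}r^2 .$$

Summing, and using $\sum_k\lambda_{k-1}\le128B/r$, we get

$$\Phi_M+\tfrac1{64}\sum_k\lambda_{k-1}Q_0g_k^2\le129Br.$$

The first claim follows from $D_Mg\le\Phi_M+\lambda_M$ and symmetry. The second follows from the Cauchy–Schwarz inequality, because $\frac14\sqrt{128\cdot64\cdot129}<257$. □

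We now apply (4) to data. Let $N$ attain the minimum in (1), and write $r=r_n$. We may assume that $r$ is below a small constant, since otherwise Theorems 1 and 2 are trivial.

Split the sample into parts $S_0,S_1,S_2$ of size $m=\lfloor n/3\rfloor$, and let $\hat P$ be the empirical covariate distribution of $S_0$. Put

$$M=\lceil128\log n\rceil,\qquad J=\Big\lfloor\frac{\kappa m}{2(M+1)N}\Big\rfloor\asymp\frac{n}{N\log n}.$$

Divide $[0,1]$ into $J$ equal intervals. For each interval $I$, let $\pi_I=\Pr(T\in I)$, and let $Q_I$ be the law of $X$ given $T\in I$. Divide the first $(M+1)N$ units of $S_1$ whose dose lies in $I$ into batches of size $N$. Call their empirical covariate distributions $Q_{I,0},\dots,Q_{I,M}$.

Let $u$ be any function determined by $S_0$ with $\hat Pu^2=1$. In each interval, run (4) with $D_0=u\hat P$ and $B=2/\sqrt\kappa$, obtaining $w_{I,1},\dots,w_{I,M}$. For $t\in I$, define

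$$w_t=\sum_{k=1}^Mw_{I,k},\qquad \xi_I(f)=\sum_{k=1}^M(Q_I-Q_{I,k})(w_{I,k}f).$$

If some interval has too few units, set all weights to zero. In every case $w_t\in(32B/r)\mathcal H$.

Let $E$ be the event that every interval has enough units and that (2) holds for $\hat P$ and for every batch. Each interval has expected count at least $2(M+1)N$. Chernoff's bound and Lemma 1 therefore give $\Pr(E^c)\le Cn^{-2}$.

**Lemma 3.** *On $E$, for every such $u$, every $I$, every $t\in I$ and every $f\in\mathcal H$,*

$$\sum_k\|w_{I,k}\|_{Q_I}+\|w_t\|_{p_t}\le C,\qquad \big|p_t(w_tf)-\hat P(uf)-\xi_I(f)\big|\le Cr.\tag{5}$$

*Proof.* The first condition in (3) follows from (2) and $r^2\ge3\Delta_N$. Since $Q_I\ge\kappa P$, the second follows from

$$(\hat P(ug))^2\le\hat Pg^2\le\frac2\kappa Q_Ig^2+\Delta_N\le\frac4\kappa(Q_{I,0}g^2+r^2).$$

Lemma 2 thus applies. By (2), $\|w_{I,k}\|_{Q_I}\le\sqrt2\|w_{I,k}\|_{Q_{I,0}}+\lambda_{k-1}r$, and the sum over $k$ is at most $C$.

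Assumption 3 gives $\mathrm{IPM}_{\mathcal G}(p_t,Q_I)\le\alpha/J\le Cr^2$. As $w_t\in(32B/r)\mathcal H$, we obtain

$$|(p_t-Q_I)w_t^2|\le C,\qquad |(p_t-Q_I)(w_tf)|\le Cr.$$

The first inequality bounds $\|w_t\|_{p_t}$. The second, together with Lemma 2, bounds the right side of the identity

$$p_t(w_tf)-\hat P(uf)-\xi_I(f)=(p_t-Q_I)(w_tf)-D_Mf.\qquad\square$$

The term $\xi_I(f)$ is noise. To see this, condition on $S_0$ and on the interval labels of the units in $S_1$. The covariates in $S_1$ are then independent with laws $Q_I$, and $w_{I,k}$ depends only on batches $0,\dots,k-1$.

For a fixed $f$ with $|f|\le1$, revealing units in batch order therefore makes $\xi_I(f)$ a martingale. Its increments are at most $C/(Nr)$. On $E$, its predictable variation is at most $N^{-1}\sum_kQ_Iw_{I,k}^2\le C/N$.

### B.2 Generalization bounds based on finite samples

Let $(f_t)$ be any measurable family in $\mathcal H$, with no continuity in $t$. Its factual approximation error is

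$$a^2=\mathbb E(\mu_T(X)-f_T(X))^2.$$

The estimators below do not depend on this family. If every $\mu_t$ lies in $\mathcal H$, we can take $a=0$.

**Theorem 1.** *Under Assumptions 1–3, for every given $b$ with $|b|\le1$ there is an estimator $\hat f\in\mathcal H$ such that*

$$\mathbb E\|\hat f-\bar\mu_b\|_P^2\le C(a^2+r_n^2).\tag{6}$$

*Proof.* Let $\mathcal V\subset\mathcal H$ be a maximal $r$-separated set in $L_2(\hat P)$. We have $r^2\ge3C_0\mathfrak R_N^2$ with $C_0$ large, so the Mendelson–Vershynin bound gives $\log|\mathcal V|\le CN\log n$.

Let $\mathcal U$ consist of the functions $(v-v')/\|v-v'\|_{\hat P}$ for distinct $v,v'\in\mathcal V$. For each $u\in\mathcal U$, construct the weights of Section B.1 and compute

$$A_u=\frac1m\sum_{i\in S_2}b(T_i)w_{T_i}(X_i)Y_i .$$

Put $\bar f=\mathbb E_T[b(T)f_T]$ and $\bar f_I=\mathbb E_T[b(T)f_T\mid T\in I]$. On $E$, Lemma 3 and the Cauchy–Schwarz inequality give

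$$\Big|\mathbb E[A_u\mid S_0,S_1]-\hat P(u\bar f)-\sum_I\pi_I\xi_I(\bar f_I)\Big|\le C(r+a).$$

Since $\pi_I\le1/(\kappa J)$, the martingale $\sum_I\pi_I\xi_I(\bar f_I)$ has increments at most $C\log n/(nr)$. On $E$, its predictable variation is at most $C\log n/n$. The summands of $A_u$ are bounded by $C/r$, and on $E$ their conditional second moments are at most $C$.

Apply Freedman's inequality to this martingale and to the centered $A_u$. For $K\ge1$, the probability that $E$ holds and either of them exceeds $Kr$ in absolute value is at most

$$4\exp(-cKnr^2/\log n)\le4\exp(-cKN\log n).$$

For a large constant $K$, a union bound shows that, with probability at least $1-Cn^{-2}$, the event $E$ holds and

$$\max_{u\in\mathcal U}|A_u-\hat P(u\bar f)|\le C(r+a).\tag{7}$$

Let $\hat f$ minimize $\max_u|A_u-\hat P(uv)|$ over $v\in\mathcal V$. As an average of members of $\mathcal H$, the function $\bar f$ lies in the closure of $\mathcal H$ in $L_2(P+\hat P)$. Hence some $v^*\in\mathcal V$ has $\|v^*-\bar f\|_{\hat P}\le r$.

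By (7), the criterion is at most $C(r+a)$ at $v^*$, and so also at $\hat f$. If $\hat f\ne v^*$, the direction $u\propto\hat f-v^*$ gives $\|\hat f-v^*\|_{\hat P}\le C(r+a)$. Inequality (2) extends to the closure of $\mathcal H$, and applying it to $(\hat f-\bar f)/2$ gives $\|\hat f-\bar f\|_P\le C(r+a)$.

Finally, Jensen's inequality and Assumption 2 give $\|\bar f-\bar\mu_b\|_P^2\le a^2/\kappa$. On the exceptional event the loss is at most 4. □

Let $\Sigma_s$ be the unit Hölder ball on $[0,1]$. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by 1, and the last of these is $(s-\lceil s\rceil+1)$-Hölder with constant 1.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\theta\in\Sigma_s$. There is an estimator $\hat\theta$ such that*

$$\mathbb E\,\mathrm{EMSE}(\theta,\hat\theta)\le C\big(n^{-2s/(2s+1)}+a^2+r_n^2\big).\tag{8}$$

*Proof.* Construct the weights with $u=1$, and put $Z_i=w_{T_i}(X_i)Y_i$ for $i\in S_2$. Given $S_0$ and $S_1$, the regression of $Z$ on $T$ is $z(t)=p_t(w_t\mu_t)$. On $E$, Lemma 3 bounds the conditional second moment of $Z$ given $T$ by $C$, and gives

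$$|z(t)-\theta(t)|\le Cr+|\xi_I(f_t)|+|(\hat P-P)f_t|+C\|\mu_t-f_t\|_{p_t},\qquad t\in I.$$

Stopping the martingale before its predictable variation exceeds $C/N$ shows that $\mathbb E[1_E\,\xi_I(f_t)^2]\le C/N\le Cr^2$. Consequently,

$$\mathbb E\Big[1_E\int(z-\theta)^2dt\Big]\le C(r^2+a^2).\tag{9}$$

It remains to smooth the $Z_i$. Use bins of width $h=1/\lceil n^{1/(2s+1)}\rceil$. On a bin $A$, let $\phi$ be the vector of polynomials of degree less than $s$ that are orthonormal in $L_2(A,dt)$, extended by zero. Then $|\phi|^2\le C/h$, and some $\beta$ satisfies $|\theta-\phi^\top\beta|\le Ch^s$ on $A$.

The matrix $\hat\Gamma=m^{-1}\sum_{i\in S_2}\phi(T_i)\phi(T_i)^\top$ has mean at least $\kappa$ times the identity. By Chebyshev's inequality, its least eigenvalue is below $\kappa/2$ with probability at most $C/(mh)$. In that case we output zero on $A$, at an expected cost of $C/m$.

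Otherwise we output the least squares fit $\phi^\top\hat\beta$, clipped to $[-1,1]$. It satisfies $|\hat\beta-\beta|\le2|U|/\kappa$, where

$$U=\frac1m\sum_{i\in S_2}\phi(T_i)\big(Z_i-\phi(T_i)^\top\beta\big).$$

On $E$, Bessel's inequality and the second moment bound give

$$\mathbb E[|U|^2\mid S_0,S_1]\le C\Big(\int_A(z-\theta)^2dt+h^{2s+1}+\frac1m\Big).$$

Summing over the bins and using (9) proves (8). □

### B.3 Minimax rate for individual responses

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3 with $\mu_t\in\mathcal H$ for every $t$. Write $\bar\mu$ for $\bar\mu_b$ with $b\equiv1$, and define

$$\mathcal M_n=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-\bar\mu\|_P^2,\qquad \mathcal E_n(s)=\inf_{\hat\theta}\sup_{\mathcal P:\,\theta\in\Sigma_s}\mathbb E\,\mathrm{EMSE}(\theta,\hat\theta).$$

In all lower bounds, $Y\in\{-1,1\}$ has conditional mean $\mu_T(X)$, and $n$ is sufficiently large. Constants may now depend on all fixed parameters.

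**Lemma 4.** *If $\mathrm{fat}(\varepsilon_0)\ge2$ for some $\varepsilon_0>0$, then $\mathcal M_n\ge c\,n^{-1/2}\log^{-9}n$.*

*Proof.* Choose $x_0,x_1$ and $f\in\mathcal H$ with $f(x_0)=0$ and $f(x_1)=\varepsilon_0$. We make $x_1$ so rare that its probability can change between consecutive appearances. Set

$$L=\lceil\log n\rceil,\qquad J=\lceil\sqrt n\rceil,\qquad q=\frac1{32L^3\sqrt n},\qquad\delta=\frac1{4L^3}.$$

For $1\le i\le L$, let $c_i=\prod_{j\le L,\,j\ne i}j^2/(j^2-i^2)$. These are Lagrange interpolation coefficients, so

$$\sum_ic_iR(i^2)=R(0)\ \text{ if }\deg R<L,\qquad |c_i|=\frac{2(L!)^2}{(L-i)!(L+i)!}\le2.\tag{10}$$

*The priors.* Divide $[0,1]$ into $J$ equal blocks. On each block, let $\psi$ be the trapezoid that vanishes at the endpoints and equals 1 on the middle half. Put $\nu=2nq\int_{\rm block}\psi\le1/(16L^3)$.

For $\omega\in\{-1,1\}$, draw a pair $(\lambda,\sigma)$ independently in each block. The variable $\lambda$ equals $i^2$ with probability $\pi_i=L^{-3}$ for $2\le i\le L$, and equals 1 with the remaining probability $\pi_1$. The sign $\sigma\in\{-1,1\}$ has conditional mean

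$$\mathbb E[\sigma\mid\lambda=i^2]=\omega\,\delta\,c_i\,e^{\nu(i^2-1)}/\pi_i\in[-1,1].$$

Then $\mathbb E\lambda\le2$. Since $\sum_ic_i=1$ and $e^{\nu L^2}-1\le1/(8L)$, we also have $\omega\,\mathbb E\sigma\ge3\delta/4$.

Let $\Lambda(t)=1+(\lambda-1)\psi(t)$, using the pair of the block containing $t$. Give $(T,X)$ the law proportional to $dt\,(\delta_{x_0}+q\Lambda(t)\delta_{x_1})$, and set $\mu_t=\sigma1\{\psi(t)=1\}f$.

*Membership and separation.* By Chebyshev's inequality, with prior probability $1-o(1)$ the block average of $\lambda$ is at most 3 and that of $\omega\sigma$ is at least $\delta/2$. On this event,

$$q/2\le P(x_1)\le3q,\qquad p_t\ge P/4,\qquad p(t)=1+O(qL^2).$$

The IPM speed is at most $8qL^2J=O(1/L)$, so the distribution belongs to $\mathcal P$. Moreover, $\omega\bar\mu(x_1)\ge\varepsilon_0\delta/5$.

*Indistinguishability.* Give the statistician a Poisson process with intensity $2n\,dt\,(\delta_{x_0}+q\Lambda(t)\delta_{x_1})$, marked by outcomes. With probability $1-o(1)$ it has at least $n$ points, and a random choice of $n$ of them is an i.i.d. sample. The points at $x_0$ carry no information about $\omega$, and the blocks are independent.

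Suppose a block contains the points $(t_j,y_j)$, $j\le k$, at $x_1$. Relative to the process with $\lambda=1$ and mean-zero outcomes, their likelihood is

$$e^{-\nu(\lambda-1)}R(\lambda)\prod_{j:\,\psi(t_j)=1}(1+\varepsilon_0\sigma y_j),\qquad R(\lambda)=\prod_{j\le k}\big(1+(\lambda-1)\psi(t_j)\big).$$

As $\sigma^2=1$, the product over the plateau equals $A+\sigma A'$, where $A$ and $A'$ depend only on the data. The two mixture likelihoods therefore differ by $2\delta A'\sum_ic_iR(i^2)$.

If $A'\ne0$, some $\psi(t_j)$ equals 1, and then $R(0)=0$. By (10), the difference vanishes whenever $k<L$. The count $k$ is conditionally Poisson with mean at most $1/16$. Hence the total variation distance between the two experiments is at most $J\,16^{-L}=o(1)$.

It follows that the sign of $\hat f(x_1)$ differs from $\omega$ with average probability at least $1/2-o(1)$. The risk is thus at least $cq\delta^2$, which is the claimed bound. □

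**Theorem 3.** *The following hold for every class $\mathcal H$ as above and every $s>0$.*

*(a) Each of the statements $\mathcal M_n\to0$ and $\mathcal E_n(s)\to0$ is equivalent to $\mathrm{fat}(\varepsilon)<\infty$ for all $\varepsilon>0$.*

*(b) If $\mathrm{fat}(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\to0$, with $\gamma\ge2$, then*

$$c\,n^{-2/(2+\gamma)}\le\mathcal M_n\le C\,n^{-2/(2+\gamma)}\log^6n.\tag{11}$$

*(c) If $\mathrm{fat}(\varepsilon)=O(\varepsilon^{-2})$ and $\mathrm{fat}(\varepsilon_0)\ge2$ for some $\varepsilon_0>0$, then*

$$c\,n^{-1/2}\log^{-9}n\le\mathcal M_n\le C\,n^{-1/2}\log^6n.\tag{12}$$

*Proof.* We begin with the upper bounds, using Dudley's entropy integral and the Mendelson–Vershynin bound. If all fat-shattering dimensions are finite, then $\mathfrak R_N\to0$. Taking $N\asymp\sqrt n$ and the second entry of $\Delta_N$ gives $r_n\to0$.

If $\mathrm{fat}(\varepsilon)=O(\varepsilon^{-\gamma})$ with $\gamma\ge2$, then $\mathfrak R_N\le CN^{-1/\gamma}\log^{3/2}N$. Taking $N\asymp n^{\gamma/(2+\gamma)}$ gives $r_n^2\le Cn^{-2/(2+\gamma)}\log^6n$. Theorems 1 and 2 now give all the upper bounds.

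Lemma 4 gives the lower bound in (c). For (b), let $X$ be uniform on $K$ points shattered at scale $\varepsilon$, and let $T$ be uniform and independent of $X$. Let $\mu_t$ be free of $t$, with values $\pm\frac14\min\{\varepsilon,\sqrt{K/n}\}$ on these points. Flipping one sign changes the sample law by at most $1/2$ in Kullback–Leibler divergence. Assouad's lemma [20] gives

$$\mathcal M_n\ge c\min\{\varepsilon^2,K/n\}.$$

Choosing $\varepsilon=n^{-1/(2+\gamma)}$ proves (b). Letting $K\to\infty$ proves necessity in (a) for $\mathcal M_n$.

For necessity for $\mathcal E_n(s)$, suppose $\mathrm{fat}(\varepsilon)=\infty$. Arrange $2K$ shattered points in pairs. Give them random signs $\sigma(x)$ that are opposite within a pair and independent across pairs. Let $T$ be uniform, and put

$$v(t)=\min\{\alpha,1\}(t-\tfrac12),\qquad p_t(x)=\frac{1+v(t)\sigma(x)}{2K}.$$

The choices $\mu_t(x)=\varepsilon\sigma(x)$ and $\mu_t(x)=\varepsilon v(t)$ both give members of $\mathcal P$, with ADRFs $0$ and $\varepsilon v$. After averaging over the signs, their sample laws agree on the event that no pair is sampled twice. That event has probability at least $1-n^2/K$. Letting $K\to\infty$ bounds $\mathcal E_n(s)$ away from zero. □

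### B.4 Minimax rate for the ADRF with the Gaussian kernel

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $\mathcal H$ be the unit ball of the RKHS of $k(x,y)=e^{-|x-y|^2/2}$. Let MMD denote the maximum mean discrepancy for the Gaussian kernel $k^2$.

Products of two members of $\mathcal H$ lie in the unit ball of the RKHS of $k^2$ [21]. Assumption 3 is therefore implied by

$$\mathrm{MMD}(p_{t_1},p_{t_2})\le\alpha|t_1-t_2|.\tag{13}$$

**Theorem 4.** *Fix $s>0$ and $\eta\in(0,1)$. If $d\ge n^\eta$, then*

$$c\big(n^{-2s/(2s+1)}+n^{-1/2-\eta}\big)\le\mathcal E_n(s)\le C\big(n^{-2s/(2s+1)}+n^{-1/2}\log^3n\big),\tag{14}$$

*with constants independent of $d$. The upper bound holds for every $d$. The lower bound $c\,n^{-1/2-\eta}$ remains valid when $T$ is uniform, (13) holds, and $\theta$ is known to be linear.*

*Proof.* Since $\mathfrak R_N\le N^{-1/2}$, the upper bound follows from Theorem 2 with $N\asymp\sqrt n$. The lower bound $n^{-2s/(2s+1)}$ is the classical one for univariate regression [20], obtained with $X\equiv0$. We prove the other lower bound in five steps.

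*Step 1: construction.* Fix integers $L\ge\max\{2,1/(2\eta)\}$ and $j\ge2/\eta$. Put

$$K=\lceil n^{1/2+1/(2L)}\rceil,\qquad\nu=(2Lj+1)^{-1/2},\qquad\rho=\frac1{16L},\qquad\tau=\frac{C_1}{K},$$

where the constant $C_1$ is chosen in Step 2.

Reserve one coordinate of $\mathbb R^d$, and form $2L$ further groups of $\lfloor(d-1)/(2L)\rfloor$ coordinates. Index the groups by a *system* $i\in\{1,2\}$ and a *level* $l\in\{1,\dots,L\}$. In each group choose $K$ distinct $j$-element sets of coordinates, called *cells*. This is possible because $d\ge n^\eta$.

Define a reference law $P_0$ as follows. The reserved coordinate equals $\nu u/\sqrt K$ for a uniform sign $u$. Independently, each group selects a uniform cell, has independent uniform values $\pm\nu$ on it, and is zero elsewhere. Let $\chi_{i,l}$ be the product of these $j$ signs. All points in the support have the same norm, which is at most 1.

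Cut the dose axis into *epochs* of length $4\tau$. The boundaries are $4\tau\mathbb Z$ for system 1 and $2\tau+4\tau\mathbb Z$ for system 2. Let $d_i(t)$ be the distance from $t$ to the boundaries of system $i$, and put

$$\rho_i(t)=\rho\min\{1,d_i(t)/\tau\}.$$

At each $t$, some system $i(t)$ has $\rho_{i(t)}(t)=\rho$.

A *key* is a triple consisting of a group, an epoch of its system, and a cell. The prior assigns an independent uniform hidden sign to every key. A point $(t,x)$ selects one key in each group. Its *spin* $\sigma_{i,l}$ is $\chi_{i,l}$ times the hidden sign of that key. For fixed $t$ and fixed hidden signs, the cells, the spins and $u$ are independent and uniform under $P_0$.

With $v(t)=(t-\frac12)/2$, define

$$F_{i,0}=u-v(t),\qquad F_{i,l}=\sigma_{i,l}-\rho_i(t)F_{i,l-1},$$

$$W_t=(1+v(t)u)\prod_{i=1}^2\prod_{l=1}^L\big(1+\rho_i(t)\sigma_{i,l}F_{i,l-1}\big).$$

Let $T$ be uniform and $p_t=W_tP_0$. The factors of $W_t$ are successive conditional densities of signs. Under $p_t$, the cells remain uniform and independent of $(u,\sigma)$, and $\mathbb Eu=v(t)$.

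Let $\mathcal F_{i,l}$ be generated by $u$, the spins of system $i$ up to level $l$, and all spins of the other system. Then, for $l\ge1$,

$$\mathbb E[\sigma_{i,l}\mid\mathcal F_{i,l-1}]=\rho_i(t)F_{i,l-1},\qquad\mathbb E[F_{i,l}\mid\mathcal F_{i,l-1}]=0.\tag{15}$$

In particular, every spin has mean zero.

We compare two hypotheses with this same prior on $(p_t)$. Under the first, $\mu_t=0$. Under the second, $\mu_t=\varepsilon F_{i(t),L}$ on the support of $P_0$, where $\varepsilon=c_1/\sqrt K$.

*Step 2: the assumptions hold.* We have $|F_{i,l}|\le2$, so $9/16\le W_t\le\frac54e^{1/4}$. Hence $p_t\ge P/3$.

Distinct multilinear monomials, multiplied by $e^{-|x|^2/2}$, are orthonormal in the RKHS of $k$. On the support of $P_0$, this exponential factor is constant, and a spin is $\nu^{-j}$ times a signed sum of $K$ such monomials. Thus each spin, the function $u$, and the constant 1 agree there with RKHS functions of norm $O(\sqrt K)$. For small $c_1$, the function $\mu_t$ extends to a member of $\mathcal H$, and $2\varepsilon\le1$.

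To verify (13), expand $W_t=\sum_Ac_A(t)\sigma^A$. Here $\sigma^A$ ranges over the products of subsets of the $2L+1$ signs consisting of $u$ and the spins. We claim that the signed measure $\sigma^AP_0$ has MMD norm at most $K^{-|A|/2}$.

Both the kernel and this measure factor over the groups and the reserved coordinate, so the squared norm is a product of the following terms.

- A factor outside $A$ is a probability measure and contributes at most 1.
- The factor $u$ contributes $(1-e^{-4\nu^2/K})/2\le1/K$.
- A spin contributes an average over $K^2$ pairs of cells. For distinct cells, flip a coordinate that belongs to only one of them. This preserves the kernel and reverses one parity, so the pair contributes zero. The diagonal pairs contribute at most $1/K$ in total.

This proves the claim.

Now $c_\varnothing=1$, $c_{\{u\}}=v(t)$, and the coefficient of each single spin is zero. The remaining coefficients are fixed polynomials in $(v,\rho_1,\rho_2)$, so they are $O(1/\tau)$-Lipschitz. Hidden signs change only at epoch boundaries, where every coefficient involving the affected system vanishes. The MMD speed of $(p_t)$ is therefore at most $K^{-1/2}+C/(\tau K)$. This is at most $\alpha$ for large $C_1$.

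*Step 3: separation.* Under any $p_{t'}$, a spin defined at dose $t$ equals the corresponding spin at $t'$ times a function of the cell. It therefore has mean zero. Also $Pu=\int v=0$. Expanding $F_{i(t),L}$ shows that the second hypothesis has

$$\theta(t)=-\varepsilon(-\rho)^Lv(t).\tag{16}$$

This function is linear, does not depend on the hidden signs, and has squared norm at least $c/K\ge c'n^{-1/2-\eta}$. By Le Cam's method, it suffices to show that the Kullback–Leibler divergence between the two mixtures tends to zero.

*Step 4: small trees carry no first-order signal.* The design $\mathcal D=(T_z,X_z)_{z\le n}$ has the same law under both hypotheses. Form the bipartite graph that joins each unit to its $2L$ keys. Given $\mathcal D$, the posterior of the hidden signs is proportional to $\prod_zW_{T_z}(X_z)$, so it factors over the components.

Call a component *good* if it is a tree with at most $L$ units. We claim that every unit $o$ in a good component satisfies

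$$\mathbb E[\mu_{T_o}(X_o)\mid\mathcal D]=0.\tag{17}$$

Root the tree at $o$. For a key, multiply the factors $W$ of all units below it, and average over the hidden signs strictly below it. The result is a function of the key's own sign, which we call its *message*. We show by induction on the number of descendant units that a key of level $l$ with fewer than $l$ units below it has a constant message.

This is clear when there are no units below. Otherwise $l\ge2$, and the message is a product over the child units. Consider one child, and let $\sigma_{i,l}$ be its spin at the given key. Each other key of this child has at most $l-2$ units below it. By induction, the product $\Psi$ of their messages depends only on the child's spins of level at most $l-2$.

Averaging over the signs of those keys is the same as averaging over the child's other spins. The child's contribution therefore depends on $\sigma_{i,l}$ only through a coefficient proportional to

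$$\mathbb E[\sigma_{i,l}\Psi\mid u]=\rho_i\,\mathbb E[F_{i,l-1}\Psi\mid u]=0.$$

Here the expectations use the spin law at the child's dose, and both equalities follow from (15). This completes the induction.

At the root, every key has at most $L-1$ units below it. The product $\Psi$ of the incoming messages thus depends only on levels below $L$. The left side of (17) is proportional to $\mathbb E[F_{i(T_o),L}\Psi\mid u]$, which is zero by (15).

*Step 5: the divergence.* Given $\mathcal D$, the outcomes are independent uniform signs under the first hypothesis. Under the second, they are independent across components. The $\chi^2$ divergence of one component is

$$\sum_{A\ne\varnothing}\Big(\mathbb E\Big[\prod_{z\in A}\mu_{T_z}(X_z)\,\Big|\,\mathcal D\Big]\Big)^2,$$

where $A$ ranges over sets of its units. For a good component, (17) bounds this by $2^L(2\varepsilon)^4$. For any component with $h$ units, $\mathrm{KL}\le\log(1+\chi^2)\le4h\varepsilon^2$. The total divergence is consequently at most

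$$Cn\varepsilon^4+4n\varepsilon^2\Pr(\text{the component of unit 1 is not good}).\tag{18}$$

If that component is not good, some set of $h$ units containing unit 1 forms, with its keys, a connected graph of one of two kinds. Either $h=L+1$, or $2\le h\le L$ and the graph has a cycle.

Fix such a set. Connectivity forces all its doses to lie within $4L\tau$ of $T_1$, which has probability at most $(8L\tau)^{h-1}$. Given the doses, reveal its $2Lh$ cells one at a time. Each repeats an earlier key with conditional probability at most $h/K$. Counting vertices and edges shows that connectivity requires at least $h-1$ repeats, and that a connected graph with a cycle requires at least $h$.

Put $\zeta=n\tau/K\le C_1n^{-1/L}$. A union bound shows that the probability in (18) is at most

$$C\Big(\zeta^L+\frac1K\sum_{h=2}^L\zeta^{h-1}\Big)\le C'\Big(\frac1n+\frac1K\Big).$$

Hence (18) is $O(n/K^2+1/K)=o(1)$. □

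## C Examples and Limitations

### C.1 Hypothesis classes

In a randomized trial, $\bar\mu$ is the ordinary regression of $Y$ on $X$. The table compares the classical rates for that problem (see [19, 20]) with those given by Theorems 1 and 3 and Lemma 4.

Table 1: Minimax squared error for $\bar\mu$, up to logarithms.

| Class $\mathcal H$ | Randomized trial | Smooth shift |
|---|---|---|
| Bounded linear model of fixed dimension at least 2 | $n^{-1}$ | $n^{-1/2}$ |
| $\beta$-Hölder ball on $[0,1]^d$, $\beta>d/2$ | $n^{-2\beta/(2\beta+d)}$ | $n^{-1/2}$ |
| $\beta$-Hölder ball on $[0,1]^d$, $\beta\le d/2$ | $n^{-2\beta/(2\beta+d)}$ | $n^{-2\beta/(2\beta+d)}$ |
| Any class with $\mathfrak R_N=O(N^{-1/2})$ that shatters two points | at most $n^{-1/2}$ | $n^{-1/2}$ |

Theorems 1 and 2 also apply to symmetric nonconvex classes, such as norm-bounded neural networks. Passing to the closed convex hull changes neither $\mathfrak R_N$ nor $\mathrm{IPM}_{\mathcal G}$.

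### C.2 Limitations

The estimators use upper bounds on $\alpha$, $1/\kappa$ and $\mathfrak R_N$, and their weights may be negative. The ADRF estimator solves $O(\log n)$ convex programs per dose interval. The estimator of Theorem 1 searches a net and need not run in polynomial time.

The logarithmic factors are not optimized. For the ADRF, we have shown that the exponent in (8) is sharp for the Gaussian kernel in high dimension, but we do not claim that it is sharp for every class.
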